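# Breaking Correlation Shift with Fewer Samples than Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that is conditionally independent of the spurious attribute, given the label, keeps its risk under correlation shift. We ask whether this property makes a robust model easier to learn, and we determine by how much. For every binary class of VC dimension $d\ge4$ and an attribute with $K\gg d$ values, we find the sample complexity of matching the best conditionally independent model under all correlation shifts of bounded density ratio. The result is sharp up to universal constants, jointly in $d$, $K$, the accuracy and the size of the shift. It has three regimes, and for large $K$ it is of order $d^{1/3}K^{2/3}$, so almost every group may be absent from the training set. Without conditional independence, every algorithm for the worst-case risk needs order $K/\log K$ samples. A cross-fitted regularizer attains the optimal rate. Although it is nonconvex, a reweighting algorithm attains the same rate in the sublinear regime with $\lceil\sqrt{n/d}\rceil$ calls to weighted empirical risk minimization.

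## 1 Introduction

Under correlation shift, the dependence between the label $Y$ and a spurious attribute $Z$ changes from training to test data, while the distribution of the input $X$ within each group $(Y,Z)$ stays fixed. There are two main approaches to out-of-distribution (OOD) generalization in this setting. Distributionally robust optimization (DRO) minimizes the worst-case risk directly (Sagawa et al., 2020). Invariant learning looks for a model with $f(X)\perp Z\mid Y$, whose risk cannot change.

Yi et al. (2023) develop the second approach. They measure the failure of conditional independence by the Conditional Spurious Variation (CSV), use it as a regularizer, and report better results than group DRO. Their theory does not separate the two approaches. Their estimator of CSV from observed attributes requires every group to appear in the sample, and its error is governed by the smallest group. With that much data, the worst-case risk can be estimated just as well. The requirement also excludes attributes such as scene, author or hospital, which have many rare values.

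We show that conditional independence gives a polynomial statistical advantage, and we determine the resulting sample complexity (Theorem 2). With the accuracy and the size of the shift fixed, order $d^{1/3}K^{2/3}$ samples are necessary and sufficient to compete with the best conditionally independent model. Competing with the best worst-case model requires order $K/\log K$ samples, whatever the algorithm (Theorem 1). The reason is that DRO must estimate how much the group risks vary, whereas invariant learning only has to detect that they vary. Detection can rely on the few groups that are seen twice.

To attain the optimal rate, we split each group in half and multiply the excess losses of the two halves. This regularizer controls the OOD risk uniformly over the class, with no assumption on group sizes (Theorem 3).

Finally, we give an algorithm that weights each sample by the excess loss of the other half of its group. It provably converges to the statistical error, even though the training objective is nonconvex (Theorem 4).

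## 2 Related Works and Preliminaries

### 2.1 Related Works

**Conditional Invariance.** Veitch et al. (2021), Makar et al. (2022) and Yi et al. (2023) use conditional independence against spurious correlation. In fairness the same condition is called equalized odds. The guarantees of Woodworth et al. (2017) and Agarwal et al. (2018) for it depend on the smallest group. Krueger et al. (2021) penalize the plug-in variance of risks across domains. Recent finite-sample analyses treat causal invariance in domain adaptation (Kostin et al., 2026) and the estimation of invariant subspaces (Zhou et al., 2026). To our knowledge, the optimal dependence on the number of groups was not known.

**Distributional Robustness.** Our OOD risk is a class-wise conditional value at risk over groups, as in Williamson & Menon (2019) and Duchi et al. (2023). Chatterji et al. (2023) show that minority samples limit robustness in nonparametric models. When samples can be requested from any of $K$ distributions, minimizing the largest risk takes $\widetilde\Theta((d+K)/\epsilon^2)$ samples (Peng, 2024; Zhang et al., 2024), which is linear in $K$.

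**Testing versus Estimation.** Our exponents are closely related to those of distribution testing. Testing whether two distributions on $K$ points are equal takes $\Theta(K^{2/3}/\epsilon^{4/3}+\sqrt K/\epsilon^2)$ samples (Batu et al., 2013; Chan et al., 2014). Estimating their distance takes order $K/\log K$ (Valiant & Valiant, 2011; Jiao et al., 2018). Diakonikolas et al. (2021) find the optimal dependence of the test on its confidence. For a finite class and a shift of constant size, their rate has the same form as ours after a union bound. We go beyond this in four respects: the lower bound applies to learning every class, the upper bound covers infinite classes without logarithmic loss, the dependence on the size of the shift is sharp and produces a third regime, and the algorithm does not enumerate the class.

We borrow the mixing of heavy and light elements from Batu et al. (2013) and Diakonikolas & Kane (2016), and moment matching from Lepski et al. (1999) and Wu & Yang (2016). Removing bias through products of independent samples is familiar from regression with many instruments (Angrist & Krueger, 1995; Mikusheva & Sun, 2022).

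### 2.2 Problem Setup

The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants, and $C$ denotes such a constant. The label is $Y\in\{\pm1\}$ and the attribute is $Z\in[K]$. Training samples $(x_i,y_i,z_i)$ are drawn i.i.d. from an arbitrary unknown distribution $P$.

A model is a function $f:\mathcal X\to[-1,1]$, viewed as a randomized classifier. Its loss is $\mathcal L(f(x),y)=(1-yf(x))/2$, its risk under $Q$ is $R_{pop}(Q,f)$, and its empirical risk is $R_{emp}(f)$. The class $\mathcal F\subseteq\{\pm1\}^{\mathcal X}$ has VC dimension $d\ge1$ and satisfies the usual measurability conditions. A *group* is a pair $g=(y,z)$ with probability $p_g>0$. We write $\mathcal L_g(f)$ and $\mathcal L_y(f)$ for the risks conditional on a group and on a class.

**Definition 1.** For $0<c\le1/2$, the correlation shifts of $P$ and the OOD risk are
$$\mathcal P_c=\{Q:\ Q_Y=P_Y,\ Q_{X\mid Y,Z}=P_{X\mid Y,Z},\ Q_{Z\mid Y}\le P_{Z\mid Y}/c\},\qquad R_c(f)=\sup_{Q\in\mathcal P_c}R_{pop}(Q,f).$$

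The two equalities are the definition of Yi et al. (2023). The inequality lets the test distribution concentrate on any set of attribute values that makes up a fraction $c$ of a class, including values never observed. It is vacuous if all conditional probabilities $P_{Z\mid Y}$ are at least $c$. Without a lower bound on group sizes it cannot be dropped, since our lower bounds diverge as $c\to0$.

The CSV of $f$ is the average over classes of the range of its group risks. We use the quadratic version
$$\mathrm{CSV}_2(f)=\sum_{g=(y,z)}p_g\big(\mathcal L_g(f)-\mathcal L_y(f)\big)^2 .$$
For $f\in\mathcal F$, each version vanishes exactly when $f(X)\perp Z\mid Y$, and then $R_c(f)=R_{pop}(P,f)$.

**Definition 2.** The two benchmarks are
$$R_{\rm dro}=\inf_{f\in\mathcal F}R_c(f),\qquad R_{\rm inv}=\inf\{R_c(f): f\in\mathcal F,\ f(X)\perp Z\mid Y\},$$
with $\inf\emptyset=\infty$. The sample complexity $n_{\rm dro}$ is the least $n$ for which some algorithm, given $n$ samples, returns a model with $\mathbb ER_c(\hat f)\le R_{\rm dro}+\epsilon$ for every $P$. We define $n_{\rm inv}$ in the same way. Algorithms may be randomized and may return models outside $\mathcal F$.

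## 3 Generalizing to Unobserved Groups

In this section we compare the two sample complexities. We assume
$$d\ge4,\qquad 0<\epsilon\le\epsilon_0,\qquad K\ge d\log^2\frac1{c\epsilon},\tag{1}$$
where $\epsilon_0$ is a small universal constant.

### 3.1 Worst-Case Learning Needs Nearly Linear Data

**Theorem 1.** *For every class $\mathcal F$, under (1),*
$$n_{\rm dro}\gtrsim\frac{K}{c\,\epsilon^2\log K}.$$

The proof is in Appendix A. It uses only two members of $\mathcal F$, so the difficulty comes from the groups and cannot be removed by choosing a simple class.

### 3.2 Conditional Independence Enables Sublinear Data

Our main result is the following.

**Theorem 2.** *For every class $\mathcal F$, under (1), $n_{\rm inv}\asymp\Psi$, where*
$$\Psi=\begin{cases}\dfrac{d^{1/2}K^{1/2}}{c\,\epsilon^{2}}, & K/d\le\epsilon^{-4},\\[3mm] \dfrac{d^{1/4}K^{3/4}}{c\,\epsilon}, & \epsilon^{-4}\le K/d\le(c\epsilon)^{-4},\\[3mm] \dfrac{d^{1/3}K^{2/3}}{(c\,\epsilon)^{4/3}}, & K/d\ge(c\epsilon)^{-4}.\end{cases}$$
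*The lower bound holds even if some conditionally independent member of $\mathcal F$ is known to minimize $R_c$ among all models.*

The lower bound is proved in Appendix A and the upper bound in Appendix B. Both use the equivalent form
$$\Psi=\max\left\{\frac{\sqrt{dK}}{c\epsilon^2},\ \min\Big\{\frac{d^{1/4}K^{3/4}}{c\epsilon},\ \frac{d^{1/3}K^{2/3}}{(c\epsilon)^{4/3}}\Big\}\right\}.\tag{2}$$

If the best robust model is conditionally independent, the two benchmarks coincide. Theorems 1 and 2 therefore measure the value of this single assumption for the same learning task. The third regime is exactly the one with $\Psi\le K$. As $K$ grows with $d,c,\epsilon$ fixed, the fraction of attribute values that need to be observed tends to zero.

## 4 Learning with the Cross-Fitted CSV

In this section we construct a regularizer that remains informative when most groups have at most one sample.

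### 4.1 Estimating the Variation from Repeated Groups

The plug-in CSV fails in this situation. If a class has two groups with one sample each, and the model classifies exactly one of these samples correctly, then the empirical range in that class is $1$. This happens whether or not the model is conditionally independent.

From here on the sample size is $\tilde n\sim\mathrm{Poisson}(n)$, so the group counts $n_g$ are independent. Such a sample can be extracted from $2n$ ordinary samples, except with probability at most $e^{-n/3}$. Empty averages are zero.

In each group $g=(y,z)$, choose disjoint sets $I_g,I'_g$ of $m_g=\lfloor n_g/2\rfloor$ samples without looking at the inputs. Let $\hat{\mathcal L}_y(f)$ be the empirical risk on class $y$. For $m_g\ge1$, the excess losses of the two halves are
$$a_g(f)=\frac1{m_g}\sum_{i\in I_g}\mathcal L(f(x_i),y)-\hat{\mathcal L}_y(f),\qquad a'_g(f)=\frac1{m_g}\sum_{i\in I'_g}\mathcal L(f(x_i),y)-\hat{\mathcal L}_y(f).$$

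**Definition 3 (Cross-Fitted CSV).** $\hat V(f)=\sum_{g:\,m_g\ge1}m_g\,a_g(f)\,a'_g(f)$.

The two halves share the true excess risk of their group, while their sampling errors are independent. Their product thus avoids the bias that squaring would create.

### 4.2 Controlling the OOD Risk

Define
$$\kappa=\frac1{cn}+\frac K{c^2n^2},\qquad \Gamma=\sqrt{d\min\{n,K\}}+d\log\frac{en}d .$$

**Theorem 3.** *For every $P$, $n\ge d$ and $\lambda>0$,*
$$\mathbb E\sup_{f\in\mathcal F}\Big(R_c(f)-R_{emp}(f)-\lambda\hat V(f)\Big)_+\lesssim\lambda\Gamma+\kappa/\lambda.\tag{3}$$
*Moreover, a minimizer $\hat f$ of $R_{emp}+\lambda\hat V$ over $\mathcal F$ satisfies*
$$\mathbb ER_c(\hat f)\le\inf_{f\in\mathcal F}\big\{R_{pop}(P,f)+2\lambda n\,\mathrm{CSV}_2(f)\big\}+C(\lambda\Gamma+\kappa/\lambda).\tag{4}$$

The proof is in Appendix B. By (3), the training objective bounds the OOD risk of all models simultaneously, up to the stated error. With $\lambda=\sqrt{\kappa/\Gamma}$ that error is of order $\sqrt{\kappa\Gamma}$, which gives the upper bound in Theorem 2.

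**Remark 1.** Exact independence is not required. By (4), the same rate holds against every comparator with $\mathrm{CSV}_2(f)\le\Gamma/n$.

## 5 Regularizing Training by Cross-Fitted Reweighting

The quadratic $\hat V$ is in general indefinite. Nevertheless, its bilinear form is uniformly close to an unobserved positive semidefinite one on the convex hull $\operatorname{conv}\mathcal F$. We can therefore run the Frank–Wolfe method and analyze it as an inexact method for a convex problem (Jaggi, 2013).

**Algorithm 1 (Cross-fitted reweighting).** Start from any $f_0\in\mathcal F$, and return it if the sample is empty. For $t=0,\dots,T-1$:

1. Set $r_i=a'_g(f_t)$ for $i\in I_g$, $r_i=a_g(f_t)$ for $i\in I'_g$, and $r_i=0$ for the remaining samples.
2. Set $\omega_i=1/\tilde n+\lambda(r_i-\bar r_{y_i})$, where $\bar r_y$ is the average of $r_i$ in class $y$.
3. Compute $h_t\in\arg\min_{h\in\mathcal F}\sum_i\omega_i\mathcal L(h(x_i),y_i)$.
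4. Set $f_{t+1}=\frac t{t+2}f_t+\frac2{t+2}h_t$.

Step 3 is weighted empirical risk minimization, since a negative weight amounts to flipping the label.

**Theorem 4.** *For every $P$, $n\ge d$, $\lambda>0$ and $T\ge\sqrt{n/d}$,*
$$\mathbb ER_c(f_T)\le\inf_{f\in\operatorname{conv}\mathcal F}\big\{R_{pop}(P,f)+\lambda n\,\mathrm{CSV}_2(f)\big\}+C\big(\lambda\sqrt{dn}+\kappa/\lambda\big).$$

The proof is in Appendix C. With $\lambda^2=\kappa/\sqrt{dn}$, the last term is at most $\epsilon$ once $n$ exceeds a constant times
$$\frac d{c^2\epsilon^4}+\frac{d^{1/3}K^{2/3}}{(c\epsilon)^{4/3}}.$$
In the third regime of Theorem 2 the second summand dominates. Algorithm 1 is thus optimal throughout the sublinear regime, and it even competes with the best conditionally independent *mixture* of classifiers. We do not claim that it is optimal in the other two regimes.

## 6 Conclusion

We determined the sample complexity of conditionally invariant learning under bounded correlation shift with many groups. It is polynomially smaller than that of worst-case learning, and a cross-fitted regularizer attains it. The results are theoretical and concern binary labels with attributes observed during training. We leave open the case of many classes, and whether few calls to weighted risk minimization can attain the optimal rate in the first two regimes.

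## A Proofs in Section 3

By (1) and the choice of $\epsilon_0$, we may assume that $K/d$ exceeds any required universal constant.

### A.1 A Family of Hard Instances

Let $J=\lfloor d/2\rfloor-1$, so that $d/5\le J\le d/2$. Fix points $x_j^s$, for $0\le j\le J$ and $s=\pm1$, that are shattered by $\mathcal F$. For $b\in\{\pm1\}^J$ choose $h_b\in\mathcal F$ with $h_b(x_0^s)=s$ and $h_b(x_j^s)=sb_j$. Each attribute value $z$ is assigned to a fixed block $j(z)\in[J]$.

An *instance* consists of intensities $\mu_z(w)\ge0$ for $z\in[K]$ and $w\in\{-1,0,1\}$, with total $\Lambda$. It defines $P$ as follows. Draw $(Z,W)$ from $\mu/\Lambda$ and an independent uniform label $Y$. Set $X=x_0^Y$ if $W=0$, and $X=x_{j(Z)}^{WY}$ otherwise. Then $h_b$ errs exactly when $W=-b_{j(Z)}$.

We always take $\mu_1(w)=10n$ for all three $w$. Write $|\mu_z|=\sum_w\mu_z(w)$ and $e_z(w)=\mu_z(w)-|\mu_z|/3$. In our instances, at most one of $e_z(1)$ and $e_z(-1)$ is nonzero for each $z$. Let $S$ be the set of $z$ for which one of them is positive. Call the instance *regular* if
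$$\sum_{z>1}|\mu_z|\le30n\qquad\text{and}\qquad\sum_{z\in S}|\mu_z|\le30cn .$$
In that case $30n\le\Lambda\le60n$.

For a model $f$ and $w=\pm1$, put $\theta_j(w)=\frac12-\frac w4\big(f(x_j^{+})-f(x_j^{-})\big)\in[0,1]$. This is the risk of $f$ given $W=w$ and $j(Z)=j$. Note that $\theta_j(1)+\theta_j(-1)=1$.

**Lemma 1.** *On a regular instance, every model satisfies*
$$R_c(f)\ge\frac13+\frac1{c\Lambda}\sum_z\sum_{w=\pm1}\theta_{j(z)}(w)\,e_z(w)_+,$$
*with equality for every $h_b$.*

*Proof.* Dropping the loss on $W=0$, the risk given $Z=z$ is at least $\frac13+\sum_{w=\pm1}\theta_{j(z)}(w)e_z(w)/|\mu_z|$. In both classes, give each $z\in S$ the probability $|\mu_z|/(c\Lambda)$, and give the remainder to $z=1$. Regularity ensures that the remainder is nonnegative and that $P_Z(1)/c\ge1$. This distribution lies in $\mathcal P_c$ and yields the inequality.

The risk of $h_b$ in either group $(\pm1,z)$ equals $\frac13+e_z(-b_{j(z)})/|\mu_z|$. The constraint $Q_{Z\mid Y}\le P_Z/c$ then gives the reverse inequality. ∎

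We run any algorithm that uses $n$ samples on Poisson data. Draw independent counts $N_z(w)\sim\mathrm{Poisson}(\mu_z(w))$, list the pairs $(z,w)$ in random order, attach uniform labels, and pass the first $n$ resulting samples to the algorithm. If there are fewer than $n$, call the draw *short* and return a fixed model. A short draw has probability at most $2^ne^{-15n}<0.01$. Conditional on any other draw size, the input has law $P^n$.

The excess risks below are nonnegative on regular instances. Hence, if the algorithm meets its guarantee, then for a randomly chosen instance
$$\mathbb E[\text{excess risk}\cdot\mathbf 1_E]\le\epsilon\tag{5}$$
for every event $E$ on which the instance is regular and the draw is not short.

We need two further facts. First, suppose that $b$ is a uniform sign and that the laws of the counts given $b=\pm1$ have total variation distance at most $t$. Then the output satisfies
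$$\mathbb E\,\theta_j(b)\ge(1-t)/2.\tag{6}$$
Second, let $\Pi_\mu$ be the law of independent Poisson counts with mean vector $\mu$. Summing the exponential series gives
$$\sum_N\frac{\Pi_\mu(N)\Pi_{\mu'}(N)}{\Pi_r(N)}=\exp\sum_w\frac{(\mu(w)-r(w))(\mu'(w)-r(w))}{r(w)}.\tag{7}$$
In both constructions we write $\nu=cn/K$.

### A.2 Proof of Theorem 1

**Lemma 2.** *There is a universal $C_0$ with the following property. For every integer $L\ge2$ and $a\in[L^{-2},1/4]$, there are distributions $\pi_{-1},\pi_1$ on $[0,1]$ with equal first $L$ moments and mean at most $a$, such that*
$$\int(x-a)_+\,d(\pi_{-1}-\pi_1)\ge\frac{\sqrt a}{C_0L}.$$

*Proof.* Suppose a polynomial $p$ of degree at most $L$ satisfies
$$|p(x)-(x-a)_+|\le\eta\,(1+x/a)\sqrt a/L\quad\text{on }[0,1]$$
for some $\eta\le1$. We show that $\eta\gtrsim1$.

Put $x=\sin^2\varphi$ and $a=\sin^2\varphi_0$ with $0<\varphi_0\le\pi/6$. Let $u=|\sin(\varphi-\varphi_0)|$ and
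$$k(\varphi)=\Big(\frac{\sin L(\varphi-\varphi_0)}{L\sin(\varphi-\varphi_0)}\Big)^2\le\min\{1,(Lu)^{-2}\}.$$
Since $x-a=\sin(\varphi-\varphi_0)\sin(\varphi+\varphi_0)$, we have $|x-a|\le u^2+2\sqrt a\,u$. Therefore $|x-a|k\le3\sqrt a/L$ and $(1+x/a)k\le5$.

The trigonometric polynomial $q=p(\sin^2\varphi)k$ has degree at most $4L$. It lies within $5\eta\sqrt a/L$ of $G=(x-a)_+k$, so $|q|\le8\sqrt a/L$. Bernstein's inequality gives $|q''|\le128L\sqrt a$.

Take second differences at $\varphi_0$ with step $t/L$, where $t=1/512$. That of $q$ is at most $128t^2\sqrt a/L$. Since $G\ge0$ and $G(\varphi_0)=0$, that of $G$ is at least $G(\varphi_0+t/L)\ge t\sqrt a/(2L)$. Thus $t/2\le128t^2+20\eta$, which gives $\eta\ge1/C_0$ with $C_0=40960$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\tau$ that annihilates polynomials of degree at most $L$ and satisfies
$$\int(1+x/a)\,d|\tau|=1,\qquad\int(x-a)_+\,d\tau\ge\frac{\sqrt a}{C_0L}.$$
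Its positive and negative parts have equal mass, at most one, and first moment at most $a$. Complete both to probability distributions by adding the same atom at $0$. ∎

*Proof of Theorem 1.* Put all attribute values in block $1$ and write $\theta=\theta_1$. Set
$$\delta=1300C_0\epsilon\le1,\quad L=\lceil\log(10K)\rceil,\quad a=\min\{1/4,(\delta L)^{-2}\},\quad M=\delta L\nu/\sqrt a,\quad m=K-2.$$
Then $Ma\le\nu$ and $M\le L^2\nu$. With the distributions of Lemma 2, let $s_b=\int(x-a)_+\,d\pi_b$, $\gamma=s_{-1}-s_1$ and $s=(s_1+s_{-1})/2\le a$.

Draw a uniform sign $b$, and then $\xi_3,\dots,\xi_K$ independently from $\pi_b$. Let $U_z=\nu+M(\xi_z-a)\ge0$. Listing $w$ in the order $(-1,1,0)$, define
$$\mu_2=m\,(\nu,\ \nu+Ms,\ \nu-Ms),\qquad\mu_z=(2U_z,\ U_z+\nu,\ 2\nu)\quad(z\ge3).$$
For $w=\pm1$, the only possibly nonzero excesses are $e_2(1)=mMs$ and $e_z(-1)=M(\xi_z-a)$.

*The excess risk.* Let $\bar s=m^{-1}\sum_{z\ge3}(\xi_z-a)_+$. We have $\mathbb EU_z\le\nu$, $\operatorname{Var}U_z\le L^4\nu^2$ and $\gamma\ge1/(C_0L^2)$. Since $K$ is large, Chebyshev's inequality shows that each of the events
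$$\sum_{z\ge3}U_z\le8m\nu,\qquad|\bar s-s_b|\le\gamma/4$$
has probability at least $0.99$. The first event implies regularity. When both hold, apply Lemma 1 to $f$ and to the two classifiers for block $1$:
$$R_c(f)-R_{\rm dro}\ge\frac{mM}{c\Lambda}\big[\theta(-1)\bar s+\theta(1)s-\min\{\bar s,s\}\big]\ge\frac{mM\gamma}{240cn}\theta(b)\ge\frac{\delta}{480C_0}\theta(b).\tag{8}$$

*The distance between the two laws.* Let $t$ be the total variation distance between the laws of the counts at one value $z\ge3$, given $b=\pm1$. Apply (7) with $r$ equal to the intensity vector at $\xi=1$, where $U$ takes the value $U^*=\nu+M(1-a)\ge\max\{\nu,M\}$. The right side of (7) becomes $\exp(\rho(1-\xi)(1-\xi'))$, with
$$\rho\le3M^2/U^*\le3\min\{M,M^2/\nu\}\le12\delta^2L^2\nu .$$
Suppose $n\le K/(12e^3c\delta^2L)$, so that $\rho\le L/e^3$. The Cauchy–Schwarz inequality and the matching moments give
$$4t^2\le\sum_{k>L}\frac{\rho^k}{k!}\Big(\int(1-x)^k\,d(\pi_1-\pi_{-1})\Big)^2\le\sum_{k>L}e^{-2k}\le e^{-2L}.$$
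The distance for all counts together is thus at most $Ke^{-L}\le0.1$, and (6) gives $\mathbb E\theta(b)\ge0.45$.

Let $E$ be the event that the two events above hold and the draw is not short. Then $\mathbb E[\theta(b)\mathbf 1_E]\ge0.42$. By (8), the left side of (5) exceeds $\epsilon$, a contradiction. ∎

### A.3 Proof of the Lower Bound in Theorem 2

Assign $m=\lfloor(K-1)/J\rfloor$ of the values $z>1$ to each block, and give any leftover values zero intensity. Then $mJ\ge K/2$ and $K/d\le m\le5K/d$. Set
$$\delta=12000\epsilon\le1,\qquad\eta=\min\{1/2,\ n/(4K)\}.$$
Draw $b$ uniformly from $\{\pm1\}^J$. Define $\psi_j(b_j)=1$, $\psi_j(0)=-1$ and $\psi_j(-b_j)=0$. Independently for each of the $m$ values in block $j$:

- With probability $\eta$ it is a *decoy*, and $\mu_z(w)=1/3$.
- Otherwise it is a *signal* with a uniform sign $\sigma_z$, and $\mu_z(w)=\frac\nu3\big(1+\sigma_z\delta\psi_j(w)\big)$.

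The classifier $h_b$ has risk $1/3$ in every group, so it is conditionally independent.

*The excess risk.* The signals have total intensity at most $cn$, and the decoys have expected total intensity at most $n/4$. By Markov's inequality, the instance is regular with probability at least $0.99$. On regular instances, Lemma 1 shows that $h_b$ minimizes $R_c$ among all models, and that
$$R_c(f)-R_{\rm inv}\ge\frac{\delta}{180K}\sum_{j=1}^JM_j\,\theta_j(b_j).\tag{9}$$
Here $M_j$ is the number of signals in block $j$ with $\sigma_z=1$. It is binomial with mean at least $m/4$. As $m$ is large, $M_j\ge m/8$ with probability at least $0.99$.

*The distance between the two laws.* Let $\rho=\delta^4\min\{\nu^2,\nu^4/\eta\}$. Then
$$m\rho\le\delta^4\min\left\{\frac{5c^2n^2}{dK},\ \frac{20c^4n^4}{dK^2\min\{n,K\}}\right\}.$$
By (2), $m\rho\le1/8$ whenever $n$ is at most a sufficiently small constant times $\Psi$. Suppose this is so.

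Let $F_t$ be the law of three independent $\mathrm{Poisson}(t/3)$ counts. Let $H$ be the law of the counts at a signal, given $b_j$ and averaged over its sign. Since $\sum_w\psi_j(w)=0$ and $\sum_w\psi_j(w)^2=2$, identity (7) gives
$$\sum_N\frac{(H(N)-F_\nu(N))^2}{F_t(N)}=e^{(\nu-t)^2/t}\Big(\cosh\frac{2\nu^2\delta^2}{3t}-1\Big).$$
The counts at one value have law $(1-\eta)H+\eta F_1$. We compare it with $(1-\eta)F_\nu+\eta F_1$, which does not depend on $b_j$. Keeping either term of the latter in the denominator of the $\chi^2$-divergence yields
$$\chi^2\le\min\left\{\cosh\frac{2\nu\delta^2}3-1,\ \ \frac{e^{(\nu-1)^2}}\eta\Big(\cosh\frac{2\nu^2\delta^2}3-1\Big)\right\}\le\rho .$$
For the last step, use the first expression if $\nu^2\ge\eta$ and the second otherwise, together with $\cosh x-1\le0.6x^2$ on $[0,1]$.

For a whole block, the $\chi^2$-divergence is at most $e^{m\rho}-1\le e^{1/8}-1$. By the triangle inequality, the laws given $b_j=\pm1$ have total variation distance at most $\sqrt{e^{1/8}-1}<0.4$. All other counts are independent of $b_j$ and of this block, so (6) gives $\mathbb E\theta_j(b_j)\ge0.3$.

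Restricting to regular instances, draws that are not short, and $M_j\ge m/8$ lowers this expectation by at most $0.03$. By (9), the left side of (5) is at least
$$\frac\delta{180K}\cdot\frac{Jm}8\cdot\frac14\ge\frac\delta{11520}>\epsilon,$$
a contradiction. We used the algorithm's guarantee only on regular instances, which also proves the last sentence of Theorem 2. ∎

## B Proofs in Section 4

For every probability measure on $\mathcal X$ and $0<s\le1$, the class $\mathcal F$ has an $s$-net in $L_2$ of size at most $(C/s)^{2d}$ (Haussler, 1995). Call a set $\mathcal U\subseteq[-1,1]^I$ *small* if it has $s$-nets of size $(C/s)^{8d}$ in $L_2(\pi)$ for every probability vector $\pi$ on the finite set $I$. For independent uniform signs $\varepsilon_i$, Dudley's entropy bound with $\pi_i=t_i^2/\|t\|^2$ gives
$$\mathbb E\sup_{u\in\mathcal U}\Big|\sum_i\varepsilon_it_iu_i\Big|\lesssim\sqrt d\,\|t\|.\tag{10}$$

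The loss vectors of $\mathcal F$ on any sample form a small set. So does
$$\mathcal D=\big\{(\mathcal L_g(f)-u_y)_{g=(y,z)}:\ f\in\mathcal F,\ u\in[0,1]^2\big\}.$$
Indeed, take a net of $\mathcal F$ under $\sum_g\pi_gP_{X\mid g}$ and a grid for $u$. By Jensen's inequality these give $s$-nets of $\mathcal D$ of size $(C/s)^{4d}$. The set of coordinatewise products of two members of $\mathcal D$ is therefore small as well.

For $f\in\operatorname{conv}\mathcal F$, define $\Delta_g(f)=\mathcal L_g(f)-\hat{\mathcal L}_y(f)$. The vector $\Delta(f)$ lies in $\operatorname{conv}\mathcal D$, and in $\mathcal D$ if $f\in\mathcal F$. On the $N$ groups with $m_g\ge1$, put
$$v_g(f)=\sqrt{m_g}\,\Delta_g(f),\quad\alpha_g(f)=\sqrt{m_g}\,a_g(f)-v_g(f),\quad\beta_g(f)=\sqrt{m_g}\,a'_g(f)-v_g(f).$$
These vectors are affine in $f$. The term $\hat{\mathcal L}_y$ cancels in $\alpha$ and $\beta$. Given all labels and attributes, $\alpha$ and $\beta$ are thus independent centered processes with the same law. Finally, let
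$$V(f)=\|v(f)\|^2,\qquad\hat V(f,h)=\tfrac12\sum_gm_g\big(a_g(f)a'_g(h)+a_g(h)a'_g(f)\big).$$
In particular, $\hat V(f)=\hat V(f,f)=\langle v(f)+\alpha(f),\,v(f)+\beta(f)\rangle$.

For bounded $\mathcal T\subset\mathbb R^N$, let $\operatorname{rad}\mathcal T=\sup_{t\in\mathcal T}\|t\|$ and $w(\mathcal T)=\mathbb E\sup_{t\in\mathcal T}\langle G,t\rangle$, where $G$ is standard Gaussian. The next lemma follows the idea of the chain rule of Maurer (2016).

**Lemma 3.** *Conditionally on the labels and attributes, every fixed bounded $\mathcal T$ satisfies*
$$\Big(\mathbb E\sup_{t\in\mathcal T,\,f\in\mathcal F}\langle t,\alpha(f)\rangle^2\Big)^{1/2}\lesssim\sqrt d\,\operatorname{rad}\mathcal T+w(\mathcal T).$$

*Proof.* Consider the random seminorm $\|t\|_*=\sup_f|\langle t,\alpha(f)\rangle|$. Sample $i\in I_g$ enters with coefficient $t_g/\sqrt{m_g}$, and the squares of these coefficients sum to $\|t\|^2$. Symmetrization, (10) and McDiarmid's inequality give
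$$\mathbb E\|t\|_*\le C\sqrt d\,\|t\|,\qquad\Pr\big(\|t\|_*>(C\sqrt d+u)\|t\|\big)\le e^{-2u^2}.\tag{11}$$

The majorizing measure theorem (Talagrand, 2014) provides sets $\mathcal T_k\subseteq\mathcal T$ with $|\mathcal T_k|\le2^{2^k}$ and
$$\sup_{t\in\mathcal T}\sum_{k\ge0}2^{k/2}\|t-t_k\|\lesssim w(\mathcal T),$$
where $t_k$ is a nearest point to $t$ in $\mathcal T_k$.

Choose $k_0$ with $d\le2^{k_0}<2d$, and let $s\ge2$. Apply (11) with $u=s2^{k/2}$ to the points of $\mathcal T_{k_0}$ when $k=k_0$, and to the at most $2^{2^{k+1}}$ differences $t_k-t_{k-1}$ when $k>k_0$. By a union bound, with probability at least $1-2e^{-s^2}$, every $t\in\mathcal T$ satisfies
$$\|t\|_*\le\|t_{k_0}\|_*+\sum_{k>k_0}\|t_k-t_{k-1}\|_*\lesssim s\big(\sqrt d\,\operatorname{rad}\mathcal T+w(\mathcal T)\big).$$
Integrating this tail bound proves the lemma. ∎

**Lemma 4.** *For $n\ge d$, there are random variables $\zeta_1,\zeta_2\ge0$ with $\mathbb E\zeta_1\lesssim\Gamma$ and $\mathbb E\zeta_2\lesssim\sqrt{dn}$, such that*
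$$|\hat V(f)-V(f)|\le V(f)/2+\zeta_1\qquad\text{for all }f\in\mathcal F,\tag{12}$$
$$|\hat V(f,h)-\langle v(f),v(h)\rangle|\le\zeta_2\qquad\text{for all }f,h\in\operatorname{conv}\mathcal F.\tag{13}$$

*Proof.* We first condition on the labels and attributes.

Let $\Xi_0=\sup_{f,h\in\mathcal F}|\langle\alpha(f),\beta(h)\rangle|$ and $\mathcal T=\{\beta(h):h\in\mathcal F\}$. Lemma 3, applied to $\beta$ and the unit ball, gives $\mathbb E\operatorname{rad}\mathcal T\lesssim\sqrt d+\sqrt N$. The first part of (11), applied to $\beta$ with $t=G$, gives $\mathbb Ew(\mathcal T)\lesssim\sqrt{dN}$. Since $\mathcal T$ is independent of $\alpha$, Lemma 3 yields
$$\mathbb E\,\Xi_0\lesssim d+\sqrt{dN}.$$

Next consider the sets
$$\mathcal T_2=\{(\sqrt{m_g}\Delta_g)_g:\Delta\in\mathcal D\},\qquad\mathcal T_1=\big\{v/\max\{\|v\|,\sqrt d\}:v\in\mathcal T_2\big\}.$$
The set $\mathcal T_2$ has radius at most $\sqrt{\tilde n}$ and has $s\sqrt{\tilde n}$-nets of size $(C/s)^{4d}$. The set $\mathcal T_1$ lies in the unit ball and is the image of $\mathcal T_2$ under a $d^{-1/2}$-Lipschitz map. Dudley's bound gives $w(\mathcal T_2)^2\lesssim d\tilde n$ and $w(\mathcal T_1)^2\lesssim d\log(e+\tilde n/d)$.

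For $i=1,2$, let $\Xi_i=\sup_{t\in\mathcal T_i,\,f\in\mathcal F}|\langle t,\alpha(f)+\beta(f)\rangle|$. By Lemma 3,
$$\mathbb E\,\Xi_1^2\lesssim d\log(e+\tilde n/d),\qquad\mathbb E\,\Xi_2\lesssim\sqrt{d\tilde n}.$$
Expanding the inner product gives, for $f\in\mathcal F$,
$$|\hat V(f)-V(f)|\le\Xi_1\max\{\sqrt{V(f)},\sqrt d\}+\Xi_0 .$$
Thus (12) holds with $\zeta_1=\Xi_0+(\Xi_1^2+d)/2$. Expanding $\hat V(f,h)$ gives (13) on $\mathcal F\times\mathcal F$ with $\zeta_2=\Xi_0+\Xi_2$. It extends to the convex hull because the difference is affine in each argument.

Finally, remove the conditioning by Jensen's inequality, using $\mathbb E\tilde n=n$ and $\mathbb EN\le\min\{n,2K\}$. ∎

The next lemma passes from the repeated groups to all groups.

**Lemma 5.** *For every $\lambda>0$, there is a random variable $\zeta_3\ge0$ with $\mathbb E\zeta_3\lesssim\lambda\sqrt{d\min\{n,K\}}+\kappa/\lambda$, such that*
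$$R_c(f)\le R_{emp}(f)+\lambda V(f)/2+\zeta_3\qquad\text{for all }f\in\operatorname{conv}\mathcal F.$$

*Proof.* Let $\nu_g=np_g$ and $\tilde m_g=\min\{m_g,\lceil\nu_g/4\rceil\}$. These truncated counts are independent. We claim that
$$\mathbb E\tilde m_g\gtrsim\min\{\nu_g,\nu_g^2\},\qquad\operatorname{Var}\tilde m_g\lesssim\min\{1,\nu_g\}.\tag{14}$$
For $\nu_g\le20$, this follows from $\mathbf 1\{n_g=2\}\le\tilde m_g\le5\cdot\mathbf 1\{n_g\ge1\}$. For $\nu_g>20$, it follows from
$$\Pr\big(\tilde m_g<\lceil\nu_g/4\rceil\big)\le2^{\nu_g/2+2}\,\mathbb E2^{-n_g}\le4e^{-\nu_g/7}.$$

Define
$$\Xi=\sup_{\Delta,\Delta'\in\mathcal D}\Big|\sum_g(\tilde m_g-\mathbb E\tilde m_g)\Delta_g\Delta'_g\Big|.$$
Symmetrization over the groups, (10) and (14) give
$$\mathbb E\,\Xi\lesssim\Big(d\sum_g\operatorname{Var}\tilde m_g\Big)^{1/2}\lesssim\sqrt{d\min\{n,K\}}.$$
By bilinearity, the supremum is unchanged if taken over $\operatorname{conv}\mathcal D$. Since $\tilde m_g\le m_g$, every $f\in\operatorname{conv}\mathcal F$ satisfies
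$$\sum_g\min\{\nu_g,\nu_g^2\}\,\Delta_g(f)^2\lesssim V(f)+\Xi .\tag{15}$$

Let $Q\in\mathcal P_c$ have group probabilities $q_g$. They satisfy $q_g\le\nu_g/(cn)$, so
$$\sum_g\frac{q_g^2}{\min\{\nu_g,\nu_g^2\}}\le\frac1{cn}+\frac{2K}{c^2n^2}\le2\kappa .$$
By the Cauchy–Schwarz inequality and (15),
$$\sum_gq_g\Delta_g(f)\le C\sqrt{\kappa(V(f)+\Xi)}\le\frac\lambda2\big(V(f)+\Xi\big)+\frac{C^2\kappa}{2\lambda}.$$

Let $p_y$ and $\hat p_y$ be the true and empirical class frequencies. Because $Q_Y=P_Y$,
$$R_{pop}(Q,f)=\sum_yp_y\hat{\mathcal L}_y(f)+\sum_gq_g\Delta_g(f).$$
The first sum is at most $R_{emp}(f)+\sum_y|p_y-\hat p_y|$, and $\mathbb E\sum_y|p_y-\hat p_y|\lesssim n^{-1/2}\le\lambda+\kappa/\lambda$. The lemma follows with $\zeta_3=\lambda\Xi/2+C^2\kappa/(2\lambda)+\sum_y|p_y-\hat p_y|$. ∎

*Proof of Theorem 3.* By (12), $V(f)/2\le\hat V(f)+\zeta_1$. Together with Lemma 5, this proves (3).

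Now fix $f\in\mathcal F$. The optimality of $\hat f$ and a second use of (12) give
$$R_c(\hat f)\le R_{emp}(f)+\tfrac32\lambda V(f)+2\lambda\zeta_1+\zeta_3 .$$
We have $\mathbb ER_{emp}(f)\le R_{pop}(P,f)$. Let $n_y$ be the number of samples in class $y$. Since $m_g\le n_g/2$, every fixed model satisfies
$$\mathbb EV(f)\le\mathbb E\sum_gn_g\big(\mathcal L_g(f)-\mathcal L_y(f)\big)^2+\mathbb E\sum_yn_y\big(\mathcal L_y(f)-\hat{\mathcal L}_y(f)\big)^2\le n\,\mathrm{CSV}_2(f)+\tfrac12.\tag{16}$$
Taking expectations proves (4). ∎

*Proof of the upper bound in Theorem 2.* Take $n=\lceil A\Psi\rceil$ for a large constant $A$. By (2),
$$\kappa\sqrt{d\min\{n,K\}}\le\frac{\sqrt{dK}}{cn}+\frac{K\sqrt{d\min\{n,K\}}}{c^2n^2}\le\frac{2\epsilon^2}A .$$
It remains to control the logarithmic term in $\Gamma$. We always have $d\log(en/d)\le2\sqrt{dn}$. Moreover $n/d\lesssim A(K/d)/(c\epsilon^2)$, so (1) gives $d\log(en/d)\lesssim\sqrt{dK}\log A$. Hence $\kappa\Gamma\lesssim\epsilon^2(\log A)/A$.

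With $\lambda=\sqrt{\kappa/\Gamma}$ and $A$ large enough, (4) gives $\mathbb ER_c(\hat f)\le R_{\rm inv}+\epsilon/2$. Extracting the Poisson sample from $2n$ ordinary samples adds at most $e^{-n/3}\le\epsilon/2$. ∎

## C Proofs in Section 5

*Proof of Theorem 4.* By the definition of $r_i$,
$$2\hat V(f_t,h)=\sum_ir_i\big(\mathcal L(h(x_i),y_i)-\hat{\mathcal L}_{y_i}(h)\big)=\sum_i(r_i-\bar r_{y_i})\,\mathcal L(h(x_i),y_i).$$
Hence $h_t$ minimizes the affine function $R_{emp}(h)+2\lambda\hat V(f_t,h)$ over $\operatorname{conv}\mathcal F$.

Consider the convex function $\Phi=R_{emp}+\lambda V$. Up to an additive constant, its linearization at $f_t$ is
$$D_t(h)=R_{emp}(h)+2\lambda\langle v(f_t),v(h)\rangle .$$
Fix $f\in\operatorname{conv}\mathcal F$. By (13) and convexity,
$$D_t(h_t)-D_t(f_t)\le D_t(f)-D_t(f_t)+4\lambda\zeta_2\le\Phi(f)-\Phi(f_t)+4\lambda\zeta_2 .$$
With $\gamma_t=2/(t+2)$, we have the identity
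$$\Phi(f_{t+1})=\Phi(f_t)+\gamma_t\big(D_t(h_t)-D_t(f_t)\big)+\lambda\gamma_t^2\|v(h_t)-v(f_t)\|^2,$$
and the squared norm is at most $4\sum_gm_g\le2\tilde n$. The quantity $E_t=\Phi(f_t)-\Phi(f)-4\lambda\zeta_2$ therefore satisfies
$$E_{t+1}\le(1-\gamma_t)E_t+2\lambda\tilde n\gamma_t^2 .$$
Since $\gamma_0=1$, induction gives $E_t\le8\lambda\tilde n/(t+2)$ for all $t\ge1$.

By Lemma 5 and $V\ge0$,
$$R_c(f_T)\le\Phi(f_T)+\zeta_3\le R_{emp}(f)+\lambda V(f)+4\lambda\zeta_2+\frac{8\lambda\tilde n}{T+2}+\zeta_3 .$$
Take expectations, and apply (16), Lemmas 4 and 5, and $n/T\le\sqrt{dn}$. ∎
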